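# On the Learning Rate at Which Orthogonal and Gaussian Initialization Separate

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide networks with orthogonal and with Gaussian weights share a neural tangent kernel (NTK). Huang, Du and Xu proved this, bounded the motion of the kernel by $O(n^{-1/2})$ at width $n$, and concluded that orthogonality cannot accelerate lazy training. We determine how far these statements extend in the learning rate, for fully connected networks with smooth activations and any fixed depth $L\ge3$. Let $\eta_c=2/\lambda_{\max}$, where $\lambda_{\max}$ is the top eigenvalue of the common kernel. The two initializations have the same limiting training curve when $\eta_c-\eta\gg n^{-1/2}$. Within distance $O(n^{-1/2})$ of $\eta_c$ training is still lazy, but the curves differ at leading order and the bound $O(n^{-1/2})$ is attained. At the critical rate, orthogonal initialization is strictly slower. Arbitrarily close above it, we construct a three-layer network on two data points for which orthogonal initialization converges faster by any prescribed factor.

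## 1 Introduction

Orthogonal weights are a standard remedy for the slow training of deep networks [2, 3, 4]. Huang, Du and Xu [1] found a limit to this remedy. At fixed depth and infinite width, orthogonal and Gaussian weights give the same NTK [5]. At small learning rates that kernel stays constant, so the two networks train alike.

Their work leaves three questions. For which learning rates does the equivalence hold? Can their bound $O(n^{-1/2})$ on the motion of the kernel be replaced by the $O(n^{-1})$ seen in their simulations? And can the advantage of orthogonal weights that they observed at large learning rates survive at fixed depth and infinite width?

Our answers come from the gradient of the NTK with respect to the parameters. Unlike the NTK itself, this gradient distinguishes the two initializations at infinite width. Our contributions are the following.

- We prove that the top eigenvalue of the NTK has a strictly longer gradient under Gaussian initialization, with an explicit lower bound on the difference.
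- We extend the equivalence to $\eta_c-\eta\gg n^{-1/2}$, and prove that it fails from $\eta_c-O(n^{-1/2})$ up to a fixed distance above $\eta_c$.
- We prove that $n^{-1/2}$ is the optimal order for a bound on the motion of the NTK that holds up to $\eta_c$.
- We construct an example in which, just above $\eta_c$, orthogonal initialization improves the rate of convergence by an arbitrarily large factor.

## 2 Related Work

Hu et al. [4] separated the two initializations for linear networks whose depth exceeds their width. Martens [8] gave kernel approximation bounds for orthogonal networks. Day et al. [9] and Guillen and Gerken [10] studied corrections in $1/n$, where the initializations differ. That they give different Jacobian spectra is known from [2, 3]. The separations proved here concern the training curve at leading order, with the depth and the data fixed and $n\to\infty$.

Lee et al. [6] proved the $O(n^{-1/2})$ bound for Gaussian weights when $\eta<2/(\lambda_{\min}+\lambda_{\max})$. Theorem 3 of [1] is its orthogonal counterpart. The threshold printed there is the reciprocal of this one, which we read as a misprint. Huang and Yau [7] improved the bound to about $1/n$ for gradient flow, using the smallness of a third-order kernel. We use that observation too.

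Lewkowycz et al. [11] discovered the catapult phase above $\eta_c$, and found in a two-layer linear model that the training time diverges near $\eta_c$. Catapults in quadratic models and shallow networks are analyzed in [12, 13, 14]. The principle that oscillations push the parameters down the gradient of the sharpness is due to Damian et al. [15], and our Lemma 5 treats a special case of their planar dynamics. MacDonald et al. [16] derived a related normal form for a single residual. We use this mechanism to compare initializations, which requires estimates uniform in the width. Our computations at initialization use the conditioning method of [17, 18], applied to networks as in [19].

## 3 Preliminaries

### 3.1 Networks and Parameterization

Fix inputs $x_1,\dots,x_D\in\mathbb R^{n_0}$, labels $y\in\mathbb R^D$, a depth $L\ge3$, and $\sigma_w>0$, $\sigma_b\ge0$. All hidden layers have width $n$, and the output $f=h^L$ is a scalar:
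$$h^1=\frac{\sigma_w}{\sqrt{n_0}}\omega^1x+\sigma_b\beta^1,\qquad h^l=\frac{\sigma_w}{\sqrt n}\omega^l\phi(h^{l-1})+\sigma_b\beta^l .$$
The parameters $\theta=(\omega^l,\beta^l)_l$ are trained by gradient descent with learning rate $\eta$ on $\frac12\|f-y\|^2$. We write $f_t\in\mathbb R^D$ for the outputs at step $t$.

### 3.2 Gaussian and Orthogonal Initialization

All weight matrices and biases are independent, and the biases are standard Gaussian. Under *Gaussian* initialization the weights are standard Gaussian too. Under *orthogonal* initialization they are uniform subject to $(\omega^l)^T\omega^l=nI$ for $l<L$ and $\|\omega^L\|^2=n$. Subscripts $G$ and $O$ refer to the two cases.

"With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. The symbols $O_P$ and $o_P$ denote bounds in probability.

### 3.3 Neural Tangent Kernel

The empirical NTK is $(\hat\Theta_t)_{ab}=\langle\nabla_\theta f_t(x_a),\nabla_\theta f_t(x_b)\rangle$. Let $\Sigma^1_{ab}=\Theta^1_{ab}=\sigma_w^2x_a^Tx_b/n_0+\sigma_b^2$. With $H\sim\mathcal N(0,\Sigma^l)$ and $\odot$ the entrywise product, define
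$$\Sigma^{l+1}_{ab}=\sigma_w^2\mathbb E[\phi(H_a)\phi(H_b)]+\sigma_b^2,\qquad \Phi^l_{ab}=\sigma_w^2\mathbb E[\phi'(H_a)\phi'(H_b)],$$
$$\Theta^{l+1}=\Phi^l\odot\Theta^l+\Sigma^{l+1}.$$
The common limit of $\hat\Theta_0$ is $\Theta=\Theta^L$. Let $(\lambda,e)$ and $(\hat\lambda,\hat e)$ be the top eigenvalues and unit eigenvectors of $\Theta$ and $\hat\Theta_0$, and let $\eta_c=2/\lambda$.

Let $\Omega^L$ be the all-ones matrix and $\Omega^l=\Phi^l\odot\Omega^{l+1}$. The number
$$\lambda_{\le l}=e^T(\Omega^l\odot\Theta^l)e$$
is the part of $\lambda$ contributed by the first $l$ layers. It is nondecreasing in $l$.

**Assumption.** The activation is $C^3$ with $\phi',\phi'',\phi'''$ bounded. The matrix $\Sigma^L$ is positive definite, $\lambda$ is simple, and $\lambda_{\le L-2}>0$.

We assume this throughout. It allows tanh, erf, softplus and the identity. If the inputs are linearly independent and $\phi$ is not constant, both positivity conditions hold automatically.

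## 4 Theoretical Results

### 4.1 The Gradient of the NTK Depends on the Initialization

Define, at initialization,
$$\hat c=\frac n4\,\big\|\nabla_\theta\lambda_{\max}(\hat\Theta)\big\|^2 .$$

**Theorem 1.** *Under the two initializations, $\hat c$ converges in probability to constants $c_G$ and $c_O$. They satisfy $c_O>0$ and*
$$c_G-c_O\ \ge\ \frac1D\sum_{l=1}^{L-2}(L-1-l)\,\lambda_{\le l}^2\ >\ 0 .$$
*For the linear chain, meaning $\phi(x)=x$, $D=n_0=1$, $x_1=\sigma_w=1$ and $\sigma_b=0$,*
$$c_G=\frac{L^2(L^2-1)}6,\qquad c_O=\frac{L(L-1)(2L-1)}3 .$$

We put $q=\sqrt{8c/\lambda^3}$, where $c$ is $c_G$ or $c_O$. Thus $q_G>q_O$.

### 4.2 The Exact Range of the Equivalence

We summarize a training curve by two numbers:
$$S_1=\frac1{\sqrt n}\sum_{t\ge0}\|f_t-y\|,\qquad S_2=\frac1{\sqrt n\,\alpha}\sum_{t\ge0}\|f_t-y\|^2,\qquad\text{where }\alpha=|e^T(f_0-y)| .$$

**Theorem 2.** *There is $\epsilon_0>0$ with the following property. Let $\eta=(2+\epsilon_n)/\lambda$ be deterministic and bounded away from zero, with $\epsilon_n\le\epsilon_0$. Under either initialization the loss tends to zero w.h.p., and the following hold.*

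*(a) If $\sqrt n\,\epsilon_n\to-\infty$, then*
$$\sup_t\|f_t-y-(I-\eta\Theta)^t(f_0-y)\|=o_P(1).$$

*(b) If $\sqrt n\,\epsilon_n$ is bounded below, then $1/S_2=O_P(1)$ and*
$$S_1=\frac2q\arctan(qS_2)+O(|\epsilon_n|^{1/2})+o_P(1).$$
*Along any subsequence on which the Gaussian and orthogonal laws of $(S_1,S_2)\in[0,\infty]^2$ converge, the two limits are mutually singular.*

*(c) If instead $\eta=2/\hat\lambda$, then*
$$\sup_{t\ge\log n}\Big|\,\|f_t-y\|-\alpha\operatorname{sech}\!\big(q\alpha t/\sqrt n\big)\Big|=o_P(1).$$

The limit law of $f_0$ is the same for both initializations, so (a) extends the equivalence of [1]. Part (b) shows that this extension is maximal.

In (c), the orthogonal curve is the Gaussian curve slowed down by the factor $\sqrt{c_G/c_O}>1$. For the linear chain this factor is $\sqrt{L(L+1)/(4L-2)}\sim\sqrt L/2$.

### 4.3 Neural Tangent Kernel During Training

**Theorem 3.** *Let $\eta$ be as in Theorem 2, and let $V=\sqrt n\,\sup_t\|\hat\Theta_t-\hat\Theta_0\|_F$. Under either initialization, if $\sqrt n\,\epsilon_n$ is bounded above, then*
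$$\sup_t\|\theta_t-\theta_0\|=O_P(1),\qquad V=O_P(1).$$
*If $\sqrt n\,\epsilon_n$ is also bounded below, then $1/V=O_P(1)$. All three conclusions hold for $\eta=2/\hat\lambda$.*

So the estimates in Theorem 3 of [1] remain true up to and including $\eta_c$. On that range their order cannot be improved, as $\eta=\eta_c-n^{-1/2}$ shows. This is compatible with a $1/n$ bound at each fixed $\eta<\eta_c$.

Together, Theorems 2 and 3 show that a common limiting kernel and lazy training do not imply common training dynamics.

## 5 An Example with Unbounded Speed-Up

Take $L=3$, $\phi(x)=x$, $\sigma_w=1$, the two scalar inputs $\pm1$, and any fixed labels. For $\gamma\in(0,2/3)$ and small $\epsilon>0$, set
$$\sigma_b^2=\frac{2+\gamma\epsilon}{2(2+\epsilon)},\qquad \eta=\frac{2+\epsilon}6 .$$
The eigenvalues of $\Theta$ are $6$ and $12\sigma_b^2<6$, so $\eta=(1+\epsilon/2)\eta_c$. We measure speed by the rate of linear convergence,
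$$\mathcal R=-\limsup_{t\to\infty}\tfrac1t\log\|f_t-y\| .$$

**Theorem 4.** *Fix $\gamma\in(0,2/3)$ and $\tau>0$. For every sufficiently small fixed $\epsilon>0$, w.h.p. both initializations converge to zero loss, $\sup_t\|\hat\Theta_t-\Theta\|=O(\epsilon)$ with an absolute constant, and*
$$\mathcal R_O\ge\Big(\frac7{10}-\gamma-\tau\Big)\epsilon,\qquad 0<\mathcal R_G\le\Big(\frac23-\gamma+\tau\Big)\epsilon .$$
*In particular, $\gamma=2/3-\tau$ gives $\mathcal R_O/\mathcal R_G\ge1/(60\tau)$.*

Both eigendirections start out unstable. The first grows faster, and its oscillation lowers both eigenvalues. With orthogonal weights, $\eta$ times the second eigenvalue falls by about $7\epsilon/10$. With Gaussian weights it falls by about $2\epsilon/3$, which can leave the second direction barely stable.

Letting $\tau$ and $\epsilon$ tend to zero slowly with $n$ gives networks whose kernel is constant in the limit and for which $\mathcal R_O/\mathcal R_G\to\infty$.

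## 6 Conclusion

The equivalence of orthogonal and Gaussian initialization ends at distance of order $n^{-1/2}$ below $2/\lambda_{\max}$, while training is still lazy. At the same place the known bound on the motion of the NTK becomes tight. From there on neither initialization dominates. Gaussian weights are faster at the critical rate, by a factor that can grow with the depth. Orthogonal weights can be arbitrarily faster just above it.

The last statement comes from a tuned example and is not a claim about typical data. Our proofs do not cover ReLU or convolutional networks.

## A Appendix

We rescale by setting $\vartheta=\theta/\sqrt n$, $g=f/\sqrt n$ and $r_t=(f_t-y)/\sqrt n$. Let $J(\vartheta)$ be the matrix with columns $\nabla_\vartheta g_a$. Then $\hat\Theta_t=J(\vartheta_t)^TJ(\vartheta_t)$ and
$$\vartheta_{t+1}=\vartheta_t-\eta J(\vartheta_t)r_t,\qquad r_{t+1}=(I-\eta M_t)r_t,\qquad M_t=\bar J_t^TJ(\vartheta_t),\tag{1}$$
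where $\bar J_t$ is the average of $J(\cdot)$ over the segment $[\vartheta_t,\vartheta_{t+1}]$.

Write $J=J(\vartheta_0)$. Let $\dot J[k]$ be the derivative of $J(\cdot)$ at $\vartheta_0$ in the direction $k$, and let $\dot\Theta[k]=J^T\dot J[k]+\dot J[k]^TJ$.

On hidden layers we use
$$\langle s,s'\rangle=\tfrac1n s^Ts',\qquad |s|_p=\Big(\tfrac1n\sum_i|s_i|^p\Big)^{1/p},\qquad s\otimes s'=\tfrac1n ss'^T .$$
Products of vectors are entrywise. Put $v=(\omega^L)^T$, and $W^l=\omega^l/\sqrt n$ for $1<l<L$. W.h.p. every $\|W^l\|_{op}\le3$. The Euclidean norm on $\vartheta$ measures each $W^l$ in Frobenius norm. It measures $v$, the hidden biases and the columns of $\omega^1$ in $|\cdot|_2$.

The forward and backward vectors are
$$x_a^l=\phi(h_a^l),\qquad p_a^{L-1}=\sigma_wv,\qquad d_a^l=\phi'(h_a^l)p_a^l,\qquad p_a^{l-1}=\sigma_w(W^l)^Td_a^l .$$
The blocks of $\nabla g_a$ are:

- $\sigma_wd_a^l\otimes x_a^{l-1}$ for $W^l$, and $\sigma_bd_a^l$ for $\beta^l$;
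- $\sigma_wx_{aj}d_a^1/\sqrt{n_0}$ for column $j$ of $\omega^1$;
- $\sigma_wx_a^{L-1}$ for $v$, and $\sigma_b$ for the output bias.

### A.1 The NTK and Its Gradient at Initialization

Attach independent standard Gaussian vectors $N^1,N^2,\dots$ to each hidden layer. Call a vector *ideal* if its $i$-th entry is $F(N_i^1,\dots,N_i^k)$, where $F$ is continuous, polynomially bounded and independent of $n$. We identify it with the scalar random variable $F(N^1_1,\dots,N^k_1)$. Spans and orthogonality of ideal vectors refer to $L^2$.

Inner products of ideal vectors equal their expectations up to $O_P(n^{-1/2})$. Write $s\simeq s'$ if $|s-s'|_2=O_P(n^{-1/2})$. The hidden biases are ideal. The vector $v$ and the columns of $\omega^1$ are $\simeq$ independent Gaussian vectors, since a uniform frame can be written as $N(N^TN/n)^{-1/2}$ with $N$ a Gaussian matrix.

**Lemma 1.** *Apply the matrices $W^l$ and their transposes finitely many times, each time to an ideal vector built from the Gaussian vectors introduced so far. On an enlarged probability space, each result is $\simeq$ an ideal vector, given by the following rule.*

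*Suppose the earlier products with $W=W^l$ gave $WV_j\simeq V_j'$ and $W^TQ_k\simeq Q_k'$. Let $\mathcal S$ be the span of the $V_j$ in the Gaussian case, and of the $V_j$ and $Q_k'$ in the orthogonal case. On $\mathcal S$ the result is determined by linearity, using $WQ_k'\simeq Q_k$ in the orthogonal case. For $Z\perp\mathcal S$,*
$$WZ\simeq\|Z\|_{L^2}N+Q,$$
*where $N$ is a new standard Gaussian vector. In the orthogonal case $Q=0$. In the Gaussian case $Q$ is the element of $\operatorname{span}(Q_k)$ with $\mathbb E[QQ_k]=\mathbb E[ZQ_k']$ for all $k$. The rule for $W^T$ is symmetric.*

*Proof.* Multiplication by $W$ preserves $\simeq$. So we only need to reveal a product when $Z\perp\mathcal S$ and $\|Z\|_{L^2}=1$, and likewise for $W^T$.

Let $\Pi$ and $\Pi'$ project onto the subspaces on which $W$ and $W^T$ have been revealed. By induction these are spanned by vectors that are $\simeq$ orthonormal ideal families. Hence $\Pi Z\simeq0$.

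In the Gaussian case, given the past, $(I-\Pi')W(I-\Pi)Z$ has the law of $|(I-\Pi)Z|_2\,(I-\Pi')N$. The remaining part $\Pi'WZ$ is determined by $\langle Z,W^TQ_k\rangle=\mathbb E[ZQ_k']+O_P(n^{-1/2})$.

In the orthogonal case, given the past, $W(I-\Pi)Z$ is uniform on the sphere of radius $|(I-\Pi)Z|_2$ in the range of $I-\Pi'$. It is therefore a normalized multiple of $(I-\Pi')N$.

In both cases auxiliary randomness completes $N$ to a standard Gaussian vector independent of the past. Since $\Pi'$ has bounded rank, $\Pi'N\simeq0$. ∎

**Lemma 2.** *(i) Consider a vector computed from $v$, the hidden biases and the columns of $\omega^1$ by finitely many operations of the following kinds: products with $W^l$ or $(W^l)^T$, entrywise products, applications of $\phi,\phi',\phi''$, and linear combinations whose coefficients are polynomials in inner products. It is within $O_P(n^{-1/2}\operatorname{polylog}n)$ of an ideal vector in $|\cdot|_2$, and its $|\cdot|_8$ norm converges in probability to a constant.*

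*(ii) $\hat\Theta_0=\Theta+O_P(n^{-1/2})$, and $f_0$ converges in law to $\mathcal N(0,\Sigma^L)$.*

*(iii) For some $c_0,C>0$, w.h.p. $|p_a^l\mathbf 1_{\{|p_a^l|>m\}}|_2\le Ce^{-c_0m^2}$ for all $a$, $l$ and $m\ge0$.*

*Proof.* (i) We use induction on the operations. Ideal vectors, and errors of the stated size, have polylogarithmic sup norm. This handles entrywise products. The other operations follow from Lemma 1 and Lipschitz continuity. The inequality $|s|_8^8\le|s|_2^2|s|_\infty^6$ shows that the errors vanish in $|\cdot|_8$.

(ii) Lemma 1 gives $h_a^l\simeq H_a^l=U_a^l+\sigma_b\beta^l$, where $U^l$ is centered Gaussian and $H^l\sim\mathcal N(0,\Sigma^l)$. So $x_a^l\simeq X_a^l=\phi(H_a^l)$. Conditioning on the hidden layers gives the limit law of $f_0$.

Going backward, we claim that $p_a^l\simeq P_a^l$ and $d_a^l\simeq\Delta_a^l=\phi'(H_a^l)P_a^l$, where $P^l\sim\mathcal N(0,\sigma_w^2\Omega^{l+1})$ is independent of the forward variables. The matrix step follows from Lemma 1, because $\Delta^{l+1}\perp U^{l+1}$. For the entrywise step write
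$$d-\Delta=\phi'(H)(p-P)+(\phi'(h)-\phi'(H))p .$$
Here $p=Bv$ with $\|B\|_{op}=O(1)$ w.h.p., and $v$ is independent of $(B,h,H)$. Averaging over $v$ shows that the last term is $O_P(|h-H|_2)$, which proves the claim. The list of gradient blocks now gives $\hat\Theta_0=\sum_l\Sigma^l\odot\Omega^l+O_P(n^{-1/2})$, and this sum is $\Theta$.

(iii) Given $B$ of bounded norm, each entry of $Bv$ is subgaussian with a bounded constant. So for small $c_0$, the conditional mean of $\frac1n\sum_ie^{8c_0p_i^2}$ is bounded. By truncation and $p\simeq P$, the average $\frac1n\sum_ie^{4c_0p_i^2}$ converges in probability to a constant. This implies the tail bound. ∎

**Proof of Theorem 1.** Let $w=\dot J[J\hat e]\hat e$. By the symmetry of Hessians,
$$\hat e^T\dot\Theta[k]\hat e=2\langle w,k\rangle .\tag{2}$$
Hence $w=\frac12\nabla_\vartheta\lambda_{\max}$ and $\hat c=\|w\|^2$. We choose signs so that $\hat e\to e$. By Lemma 2 we may replace $\hat e$ by $e$ when computing the limit.

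Fix $\xi\in\mathbb R^D$, let $\Xi=\operatorname{diag}(\xi)$, and let dots denote derivatives in the direction $J\xi$. With $\hat\Sigma$ and $\hat\Omega$ the empirical versions of $\Sigma$ and $\Omega$,
$$\dot h_a^l=\sigma_wW^l\dot x_a^{l-1}+\sum_b\hat\Sigma^l_{ab}\xi_bd_b^l,\qquad \dot x_a^l=\phi'(h_a^l)\dot h_a^l,$$
$$\dot p_a^{l}=\sigma_w(W^{l+1})^T\dot d_a^{l+1}+\sigma_w^2\sum_b\hat\Omega^{l+1}_{ab}\xi_bx_b^{l},\qquad \dot d_a^l=\phi''(h_a^l)\dot h_a^lp_a^l+\phi'(h_a^l)\dot p_a^l .$$
The matrix terms are absent from $\dot h^1$ and $\dot p^{L-1}$. We apply Lemma 1 to these two recursions in turn. Capital letters denote the ideal versions, with $\dot\Delta$ corresponding to $\dot d$.

*Forward recursion.* We claim that
$$\dot H^l=Z^l+\Theta^l\Xi\Delta^l,$$
where $Z^1=0$ and $Z^l$ is a new centered Gaussian vector in $\mathbb R^D$.

Call a variable odd or even according to its behavior under $(P^l,Z^l)\mapsto-(P^l,Z^l)$. If the claim holds at layer $l$, then $\dot X^l$ is odd, so it is orthogonal to $X^l$. Its projection onto $\operatorname{span}(P^l)$ is $\sigma_w^{-2}T^l\Xi P^l$, where $T^l=\Phi^l\odot\Theta^l$. In both cases Lemma 1 gives
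$$\sigma_wW^{l+1}\dot X^l\simeq Z^{l+1}+T^l\Xi\Delta^{l+1}.$$
This proves the claim at layer $l+1$, since $T^l+\Sigma^{l+1}=\Theta^{l+1}$. In the orthogonal case the projection contributes no new noise, so
$$\operatorname{Cov}Z^{l+1}=\sigma_w^2\,\mathbb E[\dot X^l(\dot X^l)^T]-\mathbf 1_{\rm orth}\,T^l\Xi\Omega^{l+1}\Xi T^l .\tag{3}$$
The first term is $\Phi^l\odot\operatorname{Cov}Z^l$ plus a matrix common to both cases. Therefore $C^l=\operatorname{Cov}_GZ^l-\operatorname{Cov}_OZ^l$ satisfies
$$C^1=0,\qquad C^{l+1}=\Phi^l\odot C^l+T^l\Xi\Omega^{l+1}\Xi T^l .\tag{4}$$
By the Schur product theorem, $C^l\succeq0$.

*Backward recursion.* We claim that $\dot P^l$ is a new centered Gaussian vector $Y^l$ plus a combination of the $X_b^l$ with coefficients common to both cases. We also claim that $\operatorname{Cov}_GY^l\succeq\operatorname{Cov}_OY^l$. Both claims hold at layer $L-1$, with $Y^{L-1}=0$.

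If they hold at layer $l$, then
$$\dot\Delta_a^l=\phi''(H_a^l)P_a^lZ_a^l+\phi'(H_a^l)Y_a^l+F_a(H^l,P^l),$$
with $F_a$ even and common to both cases. The three kinds of terms are mutually orthogonal. So $\mathbb E[\dot\Delta^l(\dot\Delta^l)^T]$ is at least as large, in the semidefinite order, in the Gaussian case.

Since $\dot\Delta^l$ is even, it is orthogonal to $\Delta^l$ and $Z^l$. Its projection onto $\operatorname{span}(U^l)$ comes from $F$ alone. In both cases, Lemma 1 maps this projection to the same combination of the $X_b^{l-1}$. The new noise has covariance $\sigma_w^2\mathbb E[\dot\Delta^l(\dot\Delta^l)^T]$, less a positive semidefinite matrix in the orthogonal case. This proves both claims at layer $l-1$.

*Comparison.* By parity, $\mathbb E[X_a^l\dot X_b^l]=\mathbb E[\Delta_a^l\dot\Delta_b^l]=0$. Every term of $J^T\dot J[J\xi]$ contains one of the corresponding inner products. So Lemma 2(i) gives
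$$\|J^T\dot J[J\xi]\|=O_P(n^{-1/2}\operatorname{polylog}n).\tag{5}$$
Now take $\xi=e$. Differentiating the gradient blocks and using parity for the cross terms, we find that $\hat c$ converges to
$$c=\sum_{l=1}^{L-1}e^T\Big(\Sigma^l\odot\mathbb E[\dot\Delta^l(\dot\Delta^l)^T]+\sigma_w^2\,\Omega^{l+1}\odot\mathbb E[\dot X^l(\dot X^l)^T]\Big)e .\tag{6}$$
Thus $c_G-c_O\ge\sum_{l=1}^{L-1}e^T(\Omega^l\odot C^l)e$. By (4), the increase of this summand from $l$ to $l+1$ is
$$\operatorname{tr}\big[(\Xi\Omega^{l+1}\Xi\,T^l)^2\big]\ \ge\ \tfrac1D\big(\operatorname{tr}[\Xi\Omega^{l+1}\Xi\,T^l]\big)^2=\lambda_{\le l}^2/D .$$
The inequality holds because a product of two positive semidefinite matrices has real eigenvalues. Summing gives the stated bound.

The inner product of $v$ with the $v$-block of $w$ tends to $\lambda_{\le L-1}>0$. Hence $c_O>0$.

For the linear chain $\Theta^l=T^l=l$. By (3), $\mathbb E(\dot X^l)^2$ equals $l^2$ in the orthogonal case and $\sum_{j\le l}j^2$ in the Gaussian case. Transposing the chain shows that the two parts of (6) have equal sums. Summing over $l$ gives the two formulas. ∎

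### A.2 The NTK During Training

Let $u_a=\nabla g_a$ and $w_{ab}=\nabla^2g_a\,u_b$, both at $\vartheta_0$. Worst-case derivative bounds for a nonlinear network grow with $n$. We therefore expand only along these finitely many directions.

**Lemma 3.** *There is $C$ such that the following hold w.h.p. First, $\|J^T\dot J[u_a]\|\le n^{-2/5}$ for every $a$. Second, let $0<\rho\le\frac12$, let $k$ be a combination of the $u_a$ and $w_{ab}$ with coefficients bounded by $\rho$, and let $\|z\|\le\rho$. Then $\|\dot J[k]\|\le C\rho$ and*
$$\|J(\vartheta_0+k+z)-J-\dot J[k]\|\le C\big(\rho^{7/4}+\ell\|z\|\big),\qquad \ell=\sqrt{\log(1/\rho)} .$$

*Proof.* The first statement follows from (5). Now let dots denote derivatives along $k$. By Lemma 2(i) and linearity in $k$, we have $\|k\|=O(\rho)$, and all of $\dot h,\dot x,\dot p,\dot d$ are $O(\rho)$ in $|\cdot|_8$. This bounds $\dot J[k]$.

Let tildes denote values at $\vartheta_0+k+z$. The remainders $\tilde h-h-\dot h$ and $\tilde x-x-\dot x$ are $O(\rho^2+\|z\|)$ in $|\cdot|_2$. This follows by induction on the layer from
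$$\tilde W\tilde x-Wx-(k_Wx+W\dot x)=W(\tilde x-x-\dot x)+k_W(\tilde x-x)+z_W\tilde x,$$
$$|\tilde x-x-\dot x|_2\le C|\tilde h-h-\dot h|_2+C|\dot h|_4^2 .$$
In the backward pass the matrix step is the same. For the entrywise step,
$$\begin{aligned}\tilde d-d-\dot d={}&\phi'(\tilde h)(\tilde p-p-\dot p)+\big(\phi'(\tilde h)-\phi'(h)\big)\dot p\\&+\big(\phi'(\tilde h)-\phi'(h+\dot h)\big)p+\big(\phi'(h+\dot h)-\phi'(h)-\phi''(h)\dot h\big)p .\end{aligned}$$
We bound the four terms in $|\cdot|_2$.

1. The first is controlled by induction.
2. The second is at most $|\phi'(\tilde h)-\phi'(h)|_{8/3}|\dot p|_8=O(\rho^{7/4})$, because $|s|_{8/3}\le|s|_2^{3/4}|s|_\infty^{1/4}$.
3. For the third, split the coordinates at $|p_i|=C'\ell$ with $C'$ large. The small coordinates contribute $O(\ell(\rho^2+\|z\|))$. The large ones contribute $O(\rho^2)$ by Lemma 2(iii).
4. The fourth is at most $C|\dot h|_8^2|p|_4=O(\rho^2)$.

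The nonconstant gradient blocks are linear or bilinear in $x$ and $d$, so the bound follows. ∎

From now on we work on the event of Lemma 3, with $\hat\Theta_0$ and $\hat c$ close to their limits. The next lemma does not use the spectral gap.

**Lemma 4.** *For each $K$ there is $\rho_0>0$ such that the following holds. Let $\eta\le K$ and $n^{-8/15}\le\rho\le\rho_0$. Suppose $\max_{s\le t}\|r_s\|\le K\rho$ and $\sum_{s\le t}\|r_s\|\le K$. Then $\|\vartheta_t-\vartheta_0\|=O(\rho)$, and both $M_t$ and $\hat\Theta_t$ equal*
$$\hat\Theta_0+\dot\Theta[k_t]+O(\rho^{3/2}),\qquad k_t=-\eta\sum_{s<t}\dot J[J\hat\Theta_0^{-1}r_s]\,r_s .$$
*Moreover $\dot\Theta[k_t]=O(\rho)$. The constants do not depend on $n$, $t$ or $\rho$.*

*Proof.* Each $k_s$ is a combination of the $w_{ab}$. Its coefficients have total variation $O(\sum\|r_s\|^2)=O(\rho)$ in $s$. Put
$$\xi_s=-\eta\sum_{j<s}r_j,\qquad z_s=\vartheta_s-\vartheta_0-J\xi_s-k_s .$$
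We show by induction that $\|\xi_s\|\le C_1\rho$ and $\|z_s\|\le\rho^{5/3}$ for $s\le t$, where $C_1=2K\|\hat\Theta_0^{-1}\|+K^2+1$. Note that $n^{-2/5}\le\rho^{3/4}$.

Assume the bounds up to time $s$. By Lemma 3, $J(\cdot)=J+O(\rho)$ on $[\vartheta_0,\vartheta_s]$, and $J^Tk_s=O(\rho^{7/4})$. Integrating along this segment gives
$$\xi_s=\hat\Theta_0^{-1}(r_s-r_0)+O(\rho^{7/4}+\|z_s\|).\tag{7}$$
So $\|\xi_{s+1}\|\le C_1\rho$. Inserting Lemma 3 and (7) into (1) gives
$$z_{s+1}-z_s=\dot J[k_s-J\hat\Theta_0^{-1}r_0]\,(\xi_{s+1}-\xi_s)+O\big(\|r_s\|(\rho^{7/4}+\ell\|z_s\|)\big).$$
The matrix in the first term has norm and total variation $O(\rho)$, and $\xi_s=O(\rho)$. By summation by parts, these terms add up to $O(\rho^2)$. Hence
$$\|z_{s+1}\|\le C\rho^{7/4}+C\ell\sum_{j\le s}\|r_j\|\,\|z_j\| .$$
Gronwall's inequality gives $\|z_{s+1}\|\le C\rho^{7/4}e^{CK\ell}$, which is at most $\rho^{5/3}$ for small $\rho$. This closes the induction.

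A point of $[\vartheta_t,\vartheta_{t+1}]$ has the form $\vartheta_0+J\xi+k_t+z$ with $\xi=O(\rho)$ and $z=O(\rho^{5/3})$. At such a point, $J(\cdot)=J+\dot J[J\xi]+\dot J[k_t]+O(\rho^{3/2})$. Since $J^T\dot J[J\xi]=O(\rho^{7/4})$, multiplying out proves the lemma. ∎

We now isolate the top eigendirection. Write $r_t=a_t\hat e+r_t^\perp$ with $r_t^\perp\perp\hat e$, and let $\kappa_t=\|r_t^\perp\|/|a_t|$. Define
$$\hat q=\eta\sqrt{2\hat c/\hat\lambda},\qquad A_t=\hat q|a_t|,\qquad B_t=\sum_{s<t}A_s^2,\qquad \delta_t=\eta\hat\lambda-2-B_t,\qquad \Gamma=\frac{\dot\Theta[w]}{2\hat c}.$$
By (2), $\hat e^T\Gamma\hat e=1$. Whenever Lemma 4 applies, both $\eta M_t$ and $\eta\hat\Theta_t$ equal
$$\eta\hat\Theta_0-B_t\Gamma+O\Big(\rho^{3/2}+\sum_{s<t}\|r_s\|\,\|r_s^\perp\|\Big).\tag{8}$$

**Lemma 5.** *Fix $K$ and $\chi\in(0,1)$. Let $A_0>0$, and suppose $\rho=\sqrt{\delta_0^2+A_0^2}$ is small enough in terms of $K$ and $\chi$. Put $b_t=\rho^{1/2}+(1-\chi)^t$. Suppose that for $t<t_*$,*
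$$\delta_{t+1}=\delta_t-A_t^2,\qquad |A_{t+1}-(1+\delta_t)A_t|\le K\rho\, b_tA_t .$$
*Write $\delta_t+iA_t=R_te^{i\varphi_t}$ and $\psi_t=\log\tan(\varphi_t/2)$, so that $A_t=R_t\operatorname{sech}\psi_t$ and $\delta_t=-R_t\tanh\psi_t$. Then for $s\le t\le t_*$ we have $\varphi_t\in(0,\pi)$ and*
$$R_t=\rho(1+O(\rho^{1/2})),\qquad \sum_{j<t}A_j=\varphi_t-\varphi_0+O(\rho^{1/2}),$$
$$\psi_t-\psi_s=(1+O(\rho^{1/2}))\,\rho\,(t-s)+O(\rho).$$

*Proof.* Let $\zeta_t=\delta_t+iA_t$. As long as $R_t\in[\rho/2,2\rho]$, we have $A_{t+1}>0$ and $\zeta_{t+1}=\zeta_t(1+iA_t+O(A_tb_t))$. Hence
$$\log\zeta_{t+1}-\log\zeta_t=iA_t+O(A_tb_t).$$
Also $\sum A_jb_j\le\rho^{1/2}\sum A_j+O(\rho)$. Summing imaginary parts shows first that $\sum A_j\le4$, and then gives the second formula. Summing real parts gives the first formula, so $R_t$ never leaves $[\rho/2,2\rho]$.

Finally $d\psi/d\varphi=1/\sin\varphi$, and $\sin\varphi=(1+O(\rho))A_t/R_t$ between $\varphi_t$ and $\varphi_{t+1}$. Thus $\psi_{t+1}-\psi_t=\rho(1+O(b_t))$, which gives the third formula. ∎

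**Lemma 6.** *Fix $K\ge1$ and a time $t_0$, and let $\rho=\sqrt{\delta_{t_0}^2+A_{t_0}^2}$. Suppose that*
$$\kappa_{t_0}\le K,\qquad |\eta\hat\lambda-2|\le2\rho,\qquad \sum_{s<t_0}\|r_s\|\le\rho,$$
*and that $\rho\ge n^{-8/15}$ is small enough in terms of $K$. Then the hypotheses of Lemma 4 hold at all times, and those of Lemma 5 hold from $t_0$ on, with constants depending on $K$. For some $\chi>0$ depending only on $\Theta$,*
$$\kappa_t\le K(1-\chi)^{t-t_0}+O(\rho),\qquad \eta\hat\Theta_t=\eta\hat\Theta_0-B_t\Gamma+O(\rho^{3/2}).$$

*Proof.* Since $\Theta\succeq\Sigma^L\succ0$ and $\lambda$ is simple, $I-\eta\hat\Theta_0$ has norm at most $1-2\chi$ on $\hat e^\perp$ for some such $\chi$.

Suppose that up to time $t$ we have $\kappa_s\le K$, the stated bound on $\kappa_s$, and the recursion of Lemma 5. Then $A_s\le2\rho$ and $\sum_{t_0\le s\le t}A_s\le4$, so Lemma 4 applies. The sum in (8) is $O(\rho^2)$, hence at most $\rho^{3/2}$. By (1),
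$$a_{t+1}=-(1+\delta_t+O(\rho^{3/2}+\rho\kappa_t))\,a_t,\qquad \|r_{t+1}^\perp\|\le(1-2\chi)\|r_t^\perp\|+O(\rho|a_t|).$$
These give $\kappa_{t+1}\le(1-\chi)\kappa_t+O(\rho)$ and the next step of the recursion. This closes the induction. ∎

**Starting at a fixed supercritical rate.** By Lemma 2(ii), $\sqrt n\,a_0$ has a nondegenerate Gaussian limit, and $\kappa_0=O_P(1)$. Suppose $\epsilon_n\to\epsilon\in(0,1)$, and let $t_0=\lfloor\sqrt{\log n}\rfloor$.

Lemma 4 with $\rho=n^{-2/5}$ shows inductively that $M_t=\hat\Theta_0+O(n^{-2/5})$ and $\|r_t\|\le2^t\|r_0\|$ for $t\le t_0$. So
$$r_{t_0}=(I-\eta\hat\Theta_0)^{t_0}r_0+O(n^{-2/5+o(1)}\|r_0\|).$$
The eigenvalue of $I-\eta\Theta$ along $e$ has modulus tending to $1+\epsilon$, strictly larger than all the others. Therefore
$$\kappa_{t_0}=o_P(1),\qquad \sum_{s\le t_0}\|r_s\|=o_P(1),\qquad \delta_{t_0}=\epsilon+o_P(1).\tag{9}$$

**Proof of Theorems 2 and 3.** By passing to subsequences, it suffices to treat three cases.

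*Case 1: $\sqrt n\,\epsilon_n\to-\infty$.* Here $m_n=1-\|I-\eta\Theta\|_{op}\gg n^{-1/2}$. We prove by induction that $\|r_t\|\le(1-m_n/2)^t\|r_0\|$. This bound gives $\sum\|r_s\|\le2\|r_0\|/m_n=o_P(1)$. So Lemma 4 applies with $\rho=n^{-1/2}$, outside an event whose probability is small when $K$ is large. It yields $M_t=\Theta+O_P(n^{-1/2})$ uniformly in $t$, which closes the induction.

Lemma 4 also gives the upper bounds of Theorem 3. Telescoping the product in (1),
$$\|r_t-(I-\eta\Theta)^tr_0\|\le t(1-m_n/2)^{t-1}O_P(n^{-1/2})\|r_0\|=o_P(\|r_0\|)$$
uniformly in $t$. This proves (a).

*Case 2: $\epsilon_n\to0$ with $\sqrt n\,\epsilon_n$ bounded below, or $\eta=2/\hat\lambda$.* Apply Lemma 6 with $t_0=0$ and $K$ large. This is allowed because $\rho=o_P(1)$, $\rho\ge A_0$ and $1/A_0=O_P(\sqrt n)$. We have $\hat q\to q$. Since $\delta_0\ge-O_P(n^{-1/2})$, the angle $\varphi_0$ is bounded away from $\pi$ in probability.

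By Lemma 5, $\psi_t\to\infty$. So the loss tends to zero, and
$$\sum_tA_t=\pi-\varphi_0+o_P(1),\qquad B_\infty=\delta_0-\delta_\infty=\rho\,(1+\cos\varphi_0+o_P(1)).$$
The bound on $\kappa_t$ gives $\sum\|r_t^\perp\|=O_P(\rho)$ and $\sum\|r_t^\perp\|^2=O_P(\rho^2)$. Using $A_0=\rho\sin\varphi_0$, we obtain
$$qS_1=\pi-\varphi_0+o_P(1),\qquad qS_2=(1+o_P(1))\tan\frac{\pi-\varphi_0}2 .$$
This gives the formula in (b) and $1/S_2=O_P(1)$. For each $S_2\in(0,\infty]$, the function $q\mapsto\frac2q\arctan(qS_2)$ is strictly decreasing. Since $q_G\ne q_O$, the two limit laws are carried by disjoint sets.

If $\sqrt n\,\epsilon_n$ is bounded, or if $\eta=2/\hat\lambda$, then $\rho=O_P(n^{-1/2})$. Lemma 4 gives the upper bounds of Theorem 3. The lower bound follows from
$$\eta\,\hat e^T(\hat\Theta_0-\hat\Theta_t)\hat e=B_t+O_P(\rho^{3/2})$$
and the formula for $B_\infty$.

If $\eta=2/\hat\lambda$, then $\psi_0=0$ and $\rho=\hat q|a_0|$. Lemmas 5 and 6 then give (c).

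*Case 3: $\epsilon_n\to\epsilon\in(0,\epsilon_0]$.* By (9), Lemma 6 applies w.h.p. with $K=1$, $\rho=\epsilon+o_P(1)$ and $\varphi_{t_0}=o_P(1)$, provided $\epsilon_0$ is small. As in Case 2, the loss tends to zero, $S_2\to\infty$ in probability, and $S_1=\pi/q+O(\sqrt\epsilon)+o_P(1)$. The implied constant is deterministic. For small $\epsilon_0$, the Gaussian and orthogonal ranges of $S_1$ are disjoint. ∎

### A.3 Proof of Theorem 4

**Step 1: the matrix $\Gamma$.** Use the basis $(1,-1)/\sqrt2$, $(1,1)/\sqrt2$ of the outputs. Write $W=W^2$, $\omega=\omega^1$ and $h=W\beta^1+\beta^2$. The two outputs are $\sqrt2\langle v,W\omega\rangle$ and $\sqrt2\sigma_b(\langle v,h\rangle+\beta^3/\sqrt n)$. With $|\cdot|=|\cdot|_2$,
$$\begin{aligned}\hat\Theta_{11}&=2\big(|W\omega|^2+|W^Tv|^2+|v|^2|\omega|^2\big),\\ \hat\Theta_{22}&=2\sigma_b^2\big(|h|^2+|W^Tv|^2+|v|^2|\beta^1|^2+|v|^2+1\big),\\ \hat\Theta_{12}&=2\sigma_b\big(\langle W\omega,h\rangle+|v|^2\langle\omega,\beta^1\rangle\big).\end{aligned}$$
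So $\eta\Theta=\operatorname{diag}(2+\epsilon,\,2+\gamma\epsilon)$. The gradient of $\hat\Theta_{11}$ has no bias blocks. Up to $o_P(1)$, the relevant blocks are:

| block | $\frac14\nabla\hat\Theta_{11}$ | $\frac1{4\sigma_b^2}\nabla\hat\Theta_{22}$ |
|---|---|---|
| $\omega$ | $W^TW\omega+\omega$ | $0$ |
| $v$ | $WW^Tv+v$ | $WW^Tv+2v$ |
| $W$ | $W\omega\otimes\omega+v\otimes W^Tv$ | $h\otimes\beta^1+v\otimes W^Tv$ |

Let $m$ be the common limit of $|WW^Tv|^2$ and $|W^TW\omega|^2$. By Lemma 1, $m_G=2$ and $m_O=1$.

The squared norm of the first gradient tends to $2(m+3)+2=2m+8$. Its inner product with the second tends to $(m+5)+1=m+6$. The quantity $\langle\nabla\hat\Theta_{12},\nabla\hat\Theta_{11}\rangle$ has the form $\langle\beta^1,s_1\rangle+\langle\beta^2,s_2\rangle$, with $s_1,s_2$ of bounded norm and independent of the biases. It therefore tends to zero.

Since $\sigma_b^2=\frac12+O(\epsilon)$, we conclude that
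$$\Gamma=\operatorname{diag}(1,\mu/2)+O(\epsilon)+o_P(1),\qquad \mu=\frac{m+6}{2m+8},\qquad \mu_G=\frac23,\quad\mu_O=\frac7{10}.$$
For fixed $\epsilon$, the eigenbasis of $\hat\Theta_0$ converges to the basis above, and we now work in that eigenbasis.

Here $g$ is a cubic polynomial whose derivatives near $\vartheta_0$ are bounded by absolute constants. So the constants in Lemmas 3 and 4 do not depend on $\epsilon$ or $\gamma$. Lemma 6 is not available, because the spectral gap has order $\epsilon$.

**Step 2: the first direction dominates the spike.** Start at the time $t_0$ of (9), with $\rho=\epsilon+o_P(1)$. Let $\kappa_t^*=\max_{t_0\le s\le t}\kappa_s$ and $E_t=\epsilon^{3/2}+B_t\kappa_t^*$. Consider the conditions
$$\kappa_t^*\le1,\qquad \max_{s\le t}A_s\le2\epsilon,\qquad\sum_{s\le t}A_s\le4,\qquad B_t\le3\epsilon .\tag{10}$$
While they hold, (8) gives
$$\eta M_t=\operatorname{diag}(2+\delta_t,\ 2+\gamma\epsilon-\mu B_t/2)+O(E_t).\tag{11}$$
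Since $1-\gamma\ge1/3$, it follows that for an absolute constant $C\ge1$,
$$A_{t+1}=(1+\delta_t+O(E_t))A_t,\qquad \kappa_{t+1}\le(1-\epsilon/3)\kappa_t+CE_t .$$

Fix a large $\Lambda$, and take $\epsilon$ small in terms of $\Lambda$. Let $t_1$ be the first time with $B_t>\epsilon/(6C)$, and let $t_2=t_1+\lceil\Lambda/\epsilon\rceil$.

Up to $t_1$, the inequality for $\kappa$ preserves $\kappa_t^*\le6C\sqrt\epsilon$. After $t_1$ it gives $\kappa_{t+1}^*\le(1+3C\epsilon)\kappa_t^*+C\epsilon^{3/2}$. So $\kappa_t^*=O_\Lambda(\sqrt\epsilon)$ and $E_t=O_\Lambda(\epsilon^{3/2})$ up to $t_2$. Lemma 5 therefore applies at each step, and it maintains (10) by induction.

The time $t_1$ is finite, since otherwise Lemma 5 would give $B_\infty=2\epsilon+O(\epsilon^{3/2})$. At $t_1$ we have $\delta_{t_1}/R_{t_1}\le1-1/(7C)$. Hence $\psi_{t_1}\ge-O(1)$ and $\psi_{t_2}\ge\Lambda-O(1)$. With absolute constants,
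$$\|r_{t_2}\|=O(e^{-\Lambda}\epsilon),\qquad B_{t_2}=2\epsilon+O(e^{-\Lambda}\epsilon).$$

**Step 3: convergence.** Put $\varsigma=\mu-\gamma\in(0,1)$. We claim that for $t\ge t_2$, both $\eta M_t$ and $\eta\hat\Theta_t$ equal
$$\operatorname{diag}(2-\epsilon,\ 2-\varsigma\epsilon)+O(e^{-\Lambda}\epsilon).\tag{12}$$
At $t_2$ this follows from (8) and (11). Suppose it holds before time $t$, and let $\Lambda$ be large in terms of $\varsigma$. Then $\|r_s\|$ contracts by the factor $1-\varsigma\epsilon/2$ at each step, so
$$\sum_{t_2\le s\le t}\|r_s\|=O(e^{-\Lambda}/\varsigma)\le1,\qquad \sum_{t_2\le s\le t}\|r_s\|^2=O(e^{-2\Lambda}\epsilon/\varsigma)\le e^{-\Lambda}\epsilon .$$
Thus Lemma 4 still applies, and $\dot\Theta[k_t-k_{t_2}]=O(e^{-\Lambda}\epsilon)$. This gives (12) at time $t$.

So the parameters converge to a point of zero loss, and the kernel moves by $O(\epsilon)$. At the limit point, the eigenvalues of $I-\eta\hat\Theta$ have moduli $0<\nu_1<\nu_2<1$, with
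$$\nu_2=1-\varsigma\epsilon+O(e^{-\Lambda}\epsilon).$$
Since $M_t$ converges to the kernel at that point, $\mathcal R\ge-\log\nu_2>0$. For $\Lambda$ large in terms of $\tau$, this is the stated bound on $\mathcal R_O$.

**Step 4: the Gaussian run almost surely has the slow rate.** It remains to prove $\mathcal R_G=-\log\nu_2$. Fix $n$, and use the eigenbasis of the final kernel.

For large $t$, the cone $\{|r^{(2)}|>|r^{(1)}|\}$ is invariant under $I-\eta M_t$. If the orbit enters it at such a time, then $\|r_t\|^{1/t}\to\nu_2$. Otherwise $\limsup\|r_t\|^{1/t}\le\nu_1$, and we call the orbit *exceptional*. We show that exceptional orbits start in a Lebesgue null set.

Let $F$ be the gradient descent map. At any zero-loss point with $0<\nu_1<\nu_2<1$, the Jacobian $J$ has rank two and $|\det DF|=\nu_1\nu_2$. Choose $\nu$ and $b$ with $\nu_1^2<\nu^2<b<\nu_1\nu_2$. A small ball $\mathcal U$ around the point has the following properties:

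- $F$ is injective on $\mathcal U$, with $|\det DF|\ge b$;
- $\nu_1<\nu$ at every zero-loss point of $\mathcal U$;
- $\operatorname{vol}\{\vartheta\in\mathcal U:\|r(\vartheta)\|\le s\}\le C_{\mathcal U}s^2$ for all $s>0$.

Let $\mathcal N_j$ be the set of points whose whole orbit stays in $\mathcal U$ and satisfies $\|r_t\|\le j\nu^t$. For every $t$,
$$b^t\operatorname{vol}(\mathcal N_j)\le\operatorname{vol}(F^t\mathcal N_j)\le C_{\mathcal U}\,j^2\nu^{2t}.$$
So $\mathcal N_j$ is null.

Countably many such balls cover the possible limit points, and every exceptional orbit eventually lands in one of the corresponding sets $\mathcal N_j$. Since $\det DF$ is a nonzero polynomial, preimages of null sets under $F$ are null. Gaussian initialization has a density, so its orbit is almost surely not exceptional. Hence $\mathcal R_G=-\log\nu_2\le(2/3-\gamma+\tau)\epsilon$. ∎
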